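# Generalising Shapes from Examples: Existence of Weakly Most General ELI\* Fittings Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SHACL shape *fits* a set of examples if it holds at all positive nodes and at no negative one. It is *weakly most general* if no strictly more general shape fits. For the description logic ELI, the existence of such a fitting is known to be ExpTime-complete. We show that it is undecidable for the SHACL fragment ELI\*, which adds reflexive transitive closure of single roles. This holds with one positive example, one negative example, a fixed signature and no shape catalogue. We also show that it is decidable whether a given ELI\* shape is a weakly most general fitting, and whether some fitting is more general than all others. The existence problem is therefore equivalent to the halting problem, and no computable function bounds the size of its smallest solutions.

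## 1 Introduction

Shapes for validating a data graph can be learned from nodes that a user has marked as good or bad. Usually many shapes separate the two sets, and one has to choose among them. A most specific shape records everything that the positive nodes share. A most general shape imposes no more than is needed to reject the negative nodes, which makes it a natural constraint for validation.

Gortworst, Okulmus, Ortiz and Turhan [1] study this *fitting* problem for the SHACL fragment ELI\*. It extends ELI, the language of tree-shaped conjunctive queries, by quantifiers $\exists r^*$ over paths. For the existence of fittings and of most specific fittings they report the same exponential-time upper bounds as are known for ELI. They name most general fittings as a direction for further work.

Without the star, that direction is settled. Ten Cate, Dalmau, Funk and Lutz [2] call a fitting *weakly most general* if no strictly more general fitting exists. We abbreviate this to *MGF*. For ELI, they prove that MGFs can be verified in PTime, that their existence is ExpTime-complete, and that one can be constructed in 2ExpTime if it exists. Existence is ExpTime-complete for arbitrary conjunctive queries as well. Ryzhikov, Wolter and Zakharyaschev [3] treat temporal path queries with "next" and "eventually", where MGFs can be verified in logarithmic space. Fitting in ELI is known to become undecidable under an ontology [4], but we use none.

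One effect of the star shows up in very small instances.

**Example 1.** Take a positive node labelled $B$, an unlabelled negative node, no edges, and the signature $\{B,r,s\}$. In ELI, the shape $B$ is an MGF. In ELI\*, the shapes

$$Z_0=B,\qquad Z_{m+1}=\exists r^*.\exists s^*.Z_m$$

all fit, and each is strictly more general than the one before. Their union is $\exists (r\cup s)^*.B$, which lies outside ELI\*.

We turn this effect into an undecidability proof. We place the shapes $Z_m$ inside larger shapes in such a way that the chain stops growing exactly when certain branches spell equal words. Whether a fitting is most general then depends on word equalities, and these suffice to check the run of a Turing machine. Hence MGF existence is undecidable for ELI\*, already for two examples, a fixed signature and an empty catalogue (Theorem 1).

We complement this with two decidability results. One can decide whether a given shape is an MGF (Theorem 2), so the lower bound is tight. One can also decide whether a single fitting is more general than all others (Theorem 3).

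Several ingredients come from earlier work. Miklau and Suciu [5] showed that containment of tree patterns can require a case distinction on path lengths, and they bounded the lengths that matter. Haase and Lutz [6] obtained intractability for EL with transitive closure. Our negative example is built from the usual type-based template of a monadic program; see [7]. Comparing subtrees is a classical source of undecidability for tree automata [8]. The new step is to obtain such comparisons from the maximality of a fitting.

The proofs of two auxiliary lemmas are in the appendix.

## 2 Preliminaries

A *data graph* is a finite directed graph whose nodes carry sets of class names and whose edges carry role names. A *role* $R$ is a role name $r$ or its inverse $r^-$. An *ELI\* shape* is given by

$$C\ \to\ \top\mid A\mid C\wedge C\mid \exists R.C\mid \exists R^*.C .$$

The shape $\exists R.C$ holds at a node if $C$ holds at some $R$-successor. The shape $\exists R^*.C$ holds if $C$ holds at the end of a possibly empty $R$-path. We write $C\subseteq D$ if, in every graph, each node satisfying $C$ satisfies $D$. We write $C\equiv D$ if both containments hold.

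The *description tree* $\mathcal T_C$ has a root labelled with the top-level class names of $C$. For each top-level conjunct $\exists R.D$ or $\exists R^*.D$, an *unstarred* or *starred* $R$-edge leads to a copy of $\mathcal T_D$. Its number of nodes is $|C|$. A shape $C$ holds at $v$ iff it has a *match* there (a pre-match in [1]). This is a label-preserving map from $\mathcal T_C$ that sends the root to $v$, unstarred $R$-edges to $R$-edges, and starred $R$-edges to $R$-paths.

*Expansions.* An *expansion* of $C$ replaces each starred $R$-edge of $\mathcal T_C$ by an $R$-path with fresh, unlabelled inner nodes. Length $0$ merges the two ends and unites their labels. The result is a tree-shaped graph with a root, at which we evaluate shapes.

A shape holds at $v$ iff one of its expansions has a homomorphism sending the root to $v$. Homomorphisms preserve shapes. Hence $C\subseteq D$ iff $D$ holds in all expansions of $C$.

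*Programs.* A *program* over a finite signature $\Sigma$ is a finite set of rules $Q\leftarrow C$. Here $Q$ is an auxiliary name, and $C$ is a shape over $\Sigma$ and the auxiliary names. Names are *derived* at nodes by applying the rules until nothing changes. Programs serve only as a tool in our proofs.

**Lemma 1.** *From a program over $\Sigma$ one can compute a $\Sigma$-graph $\mathcal D$, its* template*, whose nodes are sets of class names and auxiliary names, such that:*

1. *Assigning to each node its own elements is closed under the rules.*
2. *For every $\Sigma$-graph, the map sending each node to the set of its labels and derived names is a homomorphism to $\mathcal D$.*
3. *The set $U$ of all names is a node with all class names and with a loop for every role name. A role name absent from the program connects all pairs of nodes.*

## 3 Most General Fitting Problems for SHACL

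**Definition 1.** A *fitting instance* $\mathcal F=(\mathcal G,\mathcal P,\mathcal N,\Sigma)$ consists of a data graph, sets of positive and negative nodes, and a finite signature. A *fitting* is an ELI\* shape over $\Sigma$ that holds at every node of $\mathcal P$ and at no node of $\mathcal N$. A fitting $C$ is

- *weakly most general* (an *MGF*) if every fitting $D$ with $C\subseteq D$ satisfies $D\equiv C$;
- *greatest* if every fitting $D$ satisfies $D\subseteq C$.

Greatest fittings are called strongly most general in [2]. The instances of [1] may also contain a recursive shape catalogue. Ours have an empty one, so our lower bound holds under the well-founded, stable and supported semantics alike.

Containment is defined semantically here, as in [1]. That paper also states a characterisation of containment by simulations between description trees, but this condition is sufficient only. For example, $\exists r.\exists r^*.A\subseteq\exists r^*.\exists r.A$, although the first tree has no unstarred edge into an $A$-node. We work with expansions throughout.

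## 4 Undecidability of ELI\* MGF Existence

We first associate an ascending chain of shapes with every candidate run of a machine, and show that the chain stabilises exactly for the correct runs. We then construct two examples such that all these shapes fit and every fitting is contained in one of them.

*Row systems.* For a binary word $w$ of even length, let $\mathrm{in}(w)$ consist of its letters at odd positions, and $\mathrm{out}(w)$ of those at even positions.

**Definition 2.** A *row system* consists of regular languages $L_0,L_1,L_2$ of binary words of even length, with $L_1\cap L_2=\emptyset$. A *candidate* is a sequence

$$\sigma=(w_0,u_1,w_1,\dots,u_h,w_h),\qquad h\ge1,$$

where $w_0\in L_0$, $w_1,\dots,w_{h-1}\in L_1$, $w_h\in L_2$, and the $u_i$ are arbitrary binary words. It is a *solution* if $\mathrm{out}(w_{i-1})=u_i=\mathrm{in}(w_i)$ for $1\le i\le h$.

**Lemma 2.** *From a deterministic Turing machine $M$ one can compute a row system that has a candidate, and that has a solution iff $M$ halts on the blank tape.*

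*Proof.* We may assume that $M$ has a halting state and a one-way infinite tape. Write configurations on finite initial tape segments in binary, with a fixed number of bits per cell. The state is stored in the scanned cell. Put $w$ into

- $L_0$ if $\mathrm{in}(w)=\mathrm{out}(w)$ is the initial configuration on a segment of any length;
- $L_1$ if $\mathrm{in}(w)$ is a non-halting configuration and $\mathrm{out}(w)$ is its successor on the same segment;
- $L_2$ if $\mathrm{in}(w)=\mathrm{out}(w)$ is a halting configuration.

The two configurations are interleaved in $w$, so finite automata can check these conditions. Since $L_0$ and $L_2$ are nonempty, a candidate exists. The solutions describe exactly the halting runs on sufficiently long segments. ∎

*Encoding candidates.* Fix a row system. The signature $\Sigma$ has role names $e,r,s,t$ and class names $A_0,A_1,A_\#,B,G,I,X,K_r,K_s$. We use the shapes $Z_m$ of Example 1, and put $K=K_r\wedge K_s$ and

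$$
\begin{aligned}
V_r&=K_r\wedge\exists r.\exists r^*.\exists s.\top, &
V_s&=K_s\wedge\exists s.\exists s^*.\exists r.\top,\\
\mathrm{Test}_r&=\exists t^-.(X\wedge\exists t.V_r), &
\mathrm{Test}_s&=\exists t^-.(X\wedge\exists t.V_s).
\end{aligned}
$$

Words over $\{0,1,\#,\square\}$ are written along $t$-paths. With $A_\square=\top$, let

$$\mathrm{Path}(\varepsilon)=\top,\qquad \mathrm{Path}(av)=\exists t.(G\wedge A_a\wedge\mathrm{Path}(v)).$$

For a binary word $u=c_1\cdots c_k$, let $\bar u=\square c_1\cdots\square c_k\square\#$. Define

$$
\begin{aligned}
\mathrm{Probe}_m(u)&=K\wedge Z_m\wedge\mathrm{Test}_r\wedge\mathrm{Test}_s\wedge\mathrm{Path}(\bar u),\\
\mathrm{Row}(w,C)&=I\wedge K\wedge B\wedge\mathrm{Test}_r\wedge
\exists t.\big(G\wedge K\wedge B\wedge\mathrm{Test}_s\wedge\mathrm{Path}(w\#\#)\wedge C\big).
\end{aligned}
$$

**Definition 3.** For a candidate $\sigma$ and $m\ge0$, let $C^\sigma_m=\exists e.W_0$, where $W_h=\mathrm{Row}(w_h,\top)$ and

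$$W_{i-1}=\mathrm{Row}\big(w_{i-1},\ \exists t^-.(X\wedge\exists t.\mathrm{Probe}_m(u_i)\wedge\exists t.W_i)\big).$$

In the description tree, we call the root of $W_i$ the *entry* $a_i$, and its $t$-successor the *exit* $b_i$. The $X$-node displayed above is the *centre* $x_i$, and the root of $\mathrm{Probe}_m(u_i)$ is the *probe* $y_i$. The $t$-edges around a centre are as follows, with the tests omitted.

```
              +--------- x_i ---------+
              v           v           v
a_{i-1} -> b_{i-1}       y_i         a_i -> b_i
              v           v                  v
          w_{i-1}##      ū_i               w_i##
```

The shape $\mathrm{Path}(\bar u)$ inspects every second letter and ends with $\#$. In this tree we therefore have:

> $(\dagger)$ $\mathrm{Path}(\bar u)$ holds at $b_{i-1}$ iff $u=\mathrm{out}(w_{i-1})$, at $y_i$ iff $u=u_i$, and at $a_i$ iff $u=\mathrm{in}(w_i)$.

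If the words agree, then $b_{i-1}$ lacks only $\mathrm{Test}_r$ to serve as the probe, and $a_i$ lacks only $\mathrm{Test}_s$. Any path from $y_i$ that uses both $r$ and $s$ supplies one of these missing tests.

To analyse the possible matches, let $\beta=(\beta_1,\dots,\beta_h)$ be a tuple of words over $\{r,s\}$. We obtain the graph $H(\sigma,\beta)$ from the expansion of $C^\sigma_0$ with all lengths $0$. At each $y_i$, we attach a fresh path spelling $\beta_i$ and move the label $B$ from $y_i$ to the end of that path. If all $\beta_i$ lie in $(r^*s^*)^m$, then $H(\sigma,\beta)$ satisfies $C^\sigma_m$.

**Lemma 3.** *Let $\sigma$ and $\sigma'=(w'_0,u'_1,\dots,w'_{h'})$ be candidates, and suppose that $H(\sigma,\beta)$ satisfies $C^{\sigma'}_m$. Then $h'=h$ and $w'_i=w_i$ for all $i$. Moreover, for each $i\ge1$ one of the following holds:*

- *(a) $u'_i=u_i$ and $\beta_i\in(r^*s^*)^m$;*
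- *(b) $u'_i=\mathrm{out}(w_{i-1})$ and $\beta_i$ begins with $r$;*
- *(c) $u'_i=\mathrm{in}(w_i)$ and $\beta_i$ begins with $s$.*

*Proof.* Fix a match. It sends the first entry to $a_0$, the only $e$-successor of the root.

Suppose that it sends the entry with index $i$ to $a_i$. The corresponding exit goes to $b_i$, the only $t$-successor of $a_i$. Then $w'_i\#\#$ is a prefix of $w_i\#\#$, so $w'_i=w_i$. Since $h,h'\ge1$ and $L_1\cap L_2=\emptyset$, we have $i<h$ iff $i<h'$. In that case, the next centre goes to a $t$-predecessor of $b_i$ that has a $t$-successor labelled $I$. The only such predecessor is $x_{i+1}$, and its only such successor is $a_{i+1}$. By induction, the rows agree and each centre goes to its namesake.

The $i$-th probe thus goes to $y_i$, $b_{i-1}$ or $a_i$. If it goes to $y_i$, then (a) holds by $(\dagger)$ and the definition of $Z_m$.

If it goes to $b_{i-1}$, then $u'_i=\mathrm{out}(w_{i-1})$ by $(\dagger)$, and $\mathrm{Test}_r$ holds at $b_{i-1}$. The nodes sharing an $X$-labelled $t$-predecessor with $b_{i-1}$ are $b_{i-1}$ itself, $a_i$, $y_i$, and the root of $V_s$ in the test of $b_{i-1}$. Among these only $y_i$ can have an outgoing $r$-edge. So $\beta_i$ begins with $r$, and (b) holds.

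If it goes to $a_i$, the same argument with $r$ and $s$ exchanged gives (c). ∎

**Lemma 4.** *Let $\sigma$ and $\sigma'$ be candidates. Then $C^\sigma_m\subseteq C^\sigma_{m+1}$ for all $m$, and:*

1. *If $\sigma$ is a solution, then $C^\sigma_m\subseteq C^\sigma_1$ for all $m$.*
2. *If $\sigma$ is not a solution, then $C^\sigma_{m+1}\not\subseteq C^\sigma_m$ for all $m$.*
3. *If $C^\sigma_m\subseteq C^{\sigma'}_{m'}$, then $\sigma=\sigma'$.*

*Proof.* The first claim follows from $Z_m\subseteq Z_{m+1}$.

(1) Take a match of $C^\sigma_m$ in any graph, and denote the images of nodes by the same names. It suffices to show that each $x_i$ satisfies $\exists t.\mathrm{Probe}_1(u_i)$. Some $\{r,s\}$-path leads from $y_i$ to a $B$-node.

- If this path uses at most one role name, then $y_i$ satisfies $Z_1$ and hence $\mathrm{Probe}_1(u_i)$.
- If it uses both and begins with $r$, then $y_i$ satisfies $V_r$. So $b_{i-1}$ satisfies $\mathrm{Test}_r$ through $x_i$. It also satisfies $K$, $B$ and $\mathrm{Test}_s$, and it satisfies $\mathrm{Path}(\bar u_i)$ because $u_i=\mathrm{out}(w_{i-1})$. Thus $b_{i-1}$ satisfies $\mathrm{Probe}_1(u_i)$.
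- If it uses both and begins with $s$, then $a_i$ satisfies $\mathrm{Probe}_1(u_i)$ in the same way, because $u_i=\mathrm{in}(w_i)$.

(2) Choose an index $i$ at which $\sigma$ fails to be a solution. If $u_i\ne\mathrm{out}(w_{i-1})$, let $\beta_i=(rs)^{m+1}$. Otherwise $u_i\neq\mathrm{in}(w_i)$, and we let $\beta_i=s(rs)^m$. Let the other $\beta_j$ be empty. In both cases $\beta_i$ lies in $(r^*s^*)^{m+1}$ but not in $(r^*s^*)^m$. So $H(\sigma,\beta)$ satisfies $C^\sigma_{m+1}$. It does not satisfy $C^\sigma_m$, since (a), (b) and (c) of Lemma 3 all fail at $i$.

(3) Apply Lemma 3 with all $\beta_i$ empty. Only case (a) is possible. ∎

*The negative example.* Call the shapes $C^\sigma_m$ *candidate shapes*. We need a node that satisfies as many shapes as possible without satisfying a candidate shape.

For a regular language $L$, a program can define a name $\mathrm{Path}(L)$ that is derived exactly where $\mathrm{Path}(v)$ holds for some $v\in L$. It uses one rule for each transition and each final state of an automaton for $L$. Let $\mathrm{Row}(L,C)$ be $\mathrm{Row}(w,C)$ with $\mathrm{Path}(L\#\#)$ in place of $\mathrm{Path}(w\#\#)$. Add the rules

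$$
\begin{aligned}
Z&\leftarrow B,\qquad Z\leftarrow\exists r.Z,\qquad Z\leftarrow\exists s.Z,\\
P&\leftarrow K\wedge Z\wedge\mathrm{Test}_r\wedge\mathrm{Test}_s\wedge\mathrm{Path}(\{\bar u\mid u\in\{0,1\}^*\}),\\
Y&\leftarrow\exists t^-.(X\wedge\exists t.P\wedge\exists t.\mathrm{Row}(L_2,\top)),\\
Y&\leftarrow\exists t^-.(X\wedge\exists t.P\wedge\exists t.\mathrm{Row}(L_1,Y)),\\
Q&\leftarrow\mathrm{Row}(L_0,Y).
\end{aligned}
$$

Unfolding a derivation of $Q$ gives a candidate together with one finite $\{r,s\}$-path per probe, and a sufficiently large $m$ accommodates all these paths. Conversely, every match of some $W_0$ yields a derivation of $Q$. So a node satisfies a candidate shape iff $Q$ is derived at one of its $e$-successors. The program does not mention $e$.

Let $\mathcal D$ be its template. We add a node $n$ that carries all class names, together with

- $r$-, $s$- and $t$-edges in both directions between $n$ and $U$,
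- an $e$-edge from every node of $\mathcal D$ to $n$, and
- an $e$-edge from $n$ to every node of $\mathcal D$ that does not contain $Q$.

**Lemma 5.** *No candidate shape holds at $n$. If a $\Sigma$-shape $D$ does not hold at $n$, then every expansion of $D$ satisfies some candidate shape.*

*Proof.* Extend the assignment of Lemma 1(1) by giving $n$ all names. It is still closed under the rules. So $Q$ is derived at no $e$-successor of $n$, which proves the first claim.

Now let $H$ be an expansion of $D$, with root $v$, that satisfies no candidate shape. Map $v$ to $n$. Map to $U$ all other nodes connected to $v$ by $r$-, $s$- and $t$-edges, in either direction. Map the remaining nodes as in Lemma 1(2).

This map preserves labels and all $r$-, $s$- and $t$-edges. It also preserves every $e$-edge that does not start at $v$. Since $H$ is a tree, the $e$-successors of $v$ are among the remaining nodes. The name $Q$ is not derived at them, so the $e$-edges starting at $v$ are preserved too. Hence $D$ holds at $n$. ∎

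*The positive example.* Different expansions of $D$ might satisfy different candidate shapes. The positive example ensures that a single candidate shape works for all of them.

Its graph has three nodes $p,z_r,z_s$. The node $p$ carries all class names, $z_r$ carries only $K_r$, and $z_s$ carries only $K_s$. All nine ordered pairs are both $e$-edges and $t$-edges. The only other edges are an $r$-loop and an $s$-loop at each of $z_r$ and $z_s$.

Let $\mathcal G$ be the disjoint union of the two example graphs, and let $\mathcal F=(\mathcal G,\{p\},\{n\},\Sigma)$.

**Proposition 1.** *Every candidate shape fits $\mathcal F$, and every fitting for $\mathcal F$ is contained in a candidate shape.*

*Proof.* To match a candidate shape at $p$, send all copies of $V_r$ to $z_r$, all copies of $V_s$ to $z_s$, and everything else to $p$. Together with Lemma 5 this proves the first claim.

Let $D$ be a fitting, and fix a match $\pi$ of $D$ at $p$. We build one expansion of $D$ and show that a candidate occurring in it is implied by $D$.

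*Choosing the expansion.* Call a node of $\mathcal T_D$ *solid* if its path from the root consists of unstarred edges labelled $e$, $e^-$, $t$ or $t^-$. For solid $x$, let $E_x$ be the shape formed by $x$ and the descendants reached through edges labelled $r$, $s$, $r^*$ or $s^*$.

The trees of the $E_x$ are pairwise disjoint, and $x$ is the only solid node of $E_x$. The map $\pi$ is constant on each of them, because all $r$- and $s$-edges of the positive example are loops. Define an expansion $H$ of $D$ as follows.

1. Starred edges that lie in no $E_x$ get length $2$.
2. If $\pi(x)=p$, then all edges of $E_x$ are starred. Those leaving $x$ get length $1$, and the others get length $0$.
3. If $\pi(x)=z_\rho$ with $\rho\in\{r,s\}$, we use an expansion of $E_x$ that violates $V_\rho$ if there is one, and an arbitrary expansion otherwise.

Write $H_x$ for the resulting expansion of $E_x$ inside $H$. Every directed $\{r,s\}$-path from $x$ stays in $H_x$, since any other $r$- or $s$-edge touching $H_x$ points towards it.

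In case 2, the node $x$ is merged with no other node, and directed paths in $H_x$ have length at most $1$. Every $e$- or $t$-edge at $x$ is then either an unstarred edge of $\mathcal T_D$ joining $x$ to a solid node, or joins $x$ to an unlabelled inner node. In case 3, no class name other than $K_\rho$ occurs in $H_x$.

*Locating a candidate.* By Lemma 5, some $C^\sigma_{m'}$ has a match $\mu$ in $H$. Call a node of its description tree *main* if it is reached from the root by edges labelled $e$, $t$ or $t^-$. Call the roots of the copies of $V_r$ and $V_s$ *test nodes*. They are main, but have no main children. Every main node other than the root carries a class name. Unless it is a test node, its label is contained in neither $\{K_r\}$ nor $\{K_s\}$.

We claim that $\mu$ sends every main node to a solid node, and every main node other than a test node to a solid node of case 2. This holds for the root, as $\pi$ sends the root of $D$ to $p$.

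Let $v'$ be a main child of a main node $v$. By induction, $\mu(v)$ is a solid node of case 2. Since $v'$ carries a class name, $\mu(v')$ is solid, and the edge between $v$ and $v'$ is mapped to an unstarred edge of $\mathcal T_D$. If $v'$ is not a test node, its label excludes case 3. This proves the claim.

Consequently, the edges between main nodes are already present in $\mathcal T_D$, and so are the labels of all main nodes other than test nodes. It remains to treat the shapes $V_\rho$ and $Z_{m'}$.

Suppose that the root of a copy of $V_\rho$ is mapped to $x$. Then $H_x$ satisfies $V_\rho$. This requires a path of length at least $2$, so $x$ falls under case 3. The label $K_\rho$ gives $\pi(x)=z_\rho$. By the choice of $H_x$, no expansion of $E_x$ violates $V_\rho$. Hence $E_x\subseteq V_\rho$.

Suppose that a probe is mapped to $x$. Then $B$ occurs in $H_x$, and so in $E_x$. Hence $E_x\subseteq Z_m$ for $m=|D|$.

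Now let $\nu$ be a match of $D$ in any graph. For each solid $x$, the node $\nu(x)$ satisfies $E_x$. By the above, the map $\nu\circ\mu$ on the main nodes extends to a match of $C^\sigma_m$. Thus $D\subseteq C^\sigma_m$. ∎

We can now determine all MGFs of $\mathcal F$.

**Theorem 1.** *It is undecidable whether a fitting instance has a weakly most general ELI\* fitting. This holds with one positive and one negative example, an empty catalogue, and a fixed signature of four role names and nine class names, even if some fitting is promised to exist.*

*Proof.* We show that the MGFs of $\mathcal F$ are, up to equivalence, the shapes $C^\sigma_1$ with $\sigma$ a solution.

Let $D$ be an MGF. By Proposition 1 and Lemma 4, we have $D\subseteq C^\sigma_m\subseteq C^\sigma_{m+1}$ for some $\sigma$ and $m\ge1$. All three shapes fit, so they are equivalent. By Lemma 4(2), $\sigma$ is a solution, and by Lemma 4(1), $D\equiv C^\sigma_1$.

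Conversely, let $\sigma$ be a solution, and let $D$ be a fitting with $C^\sigma_1\subseteq D$. By Proposition 1, $D\subseteq C^{\sigma'}_m$ for some $\sigma'$ and $m$. Lemma 4(3) gives $\sigma'=\sigma$, and Lemma 4(1) gives $D\subseteq C^\sigma_1$. So $C^\sigma_1$ is an MGF.

For the row system of Lemma 2, the instance $\mathcal F$ is computable from $M$ and always has a fitting. It has an MGF iff $M$ halts. ∎

The same proof applies to every sublanguage of ELI\* that contains the candidate shapes. In particular, forbidding stars on inverse roles does not restore decidability.

## 5 Verification of MGFs and Computation of Greatest Fittings

Both decidability results require a search through all shapes that hold in an infinite family of trees. We reduce such families to finite ones.

*Gapped graphs.* A *gapped graph* is a data graph in which some edges are marked as *gaps*. Starred quantifiers may traverse gaps, and unstarred ones may not. A set of nodes is *definable* if it is the set of nodes satisfying some $\Sigma$-shape.

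**Lemma 6.** *The definable sets of a finite gapped graph can be computed, each with a defining shape.*

*Proof.* Start with the sets defined by $\top$ and by the class names. Close this family under intersection and under the finitely many operations $\exists R$ and $\exists R^*$. There are finitely many sets of nodes, so the process terminates. ∎

Let $C$ have $q$ starred edges, and let $c\ge1$. For $\ell\in(\mathbb N\cup\{\infty\})^q$, let $C[\ell]_c$ be the expansion with lengths $\ell$, where an entry $\infty$ yields a path of length $2c+1$ whose middle edge is a gap. We omit $c$ if all entries are finite.

**Lemma 7.** *Let $D$ be a shape, and let $\ell'$ arise from $\ell$ by replacing each entry $\infty$ with a natural number.*

1. *If all new entries are at least $2c+1$ and $D$ holds in $C[\ell]_c$, then $D$ holds in $C[\ell']$.*
2. *Suppose that $D$ holds in some tree-shaped graph without gaps that has at most $c$ nodes. If all new entries exceed $|D|$ and $D$ holds in $C[\ell']$, then $D$ holds in $C[\ell]_c$.*

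The point is that $C[\ell]_c$ does not depend on $D$. The bound on path lengths in [5], by contrast, depends on the containing pattern.

**Theorem 2.** *It is decidable whether a given ELI\* shape is a weakly most general fitting for a given instance.*

*Proof.* First check that the given shape $C$ fits. It remains to decide whether some fitting $D$ satisfies $C\subseteq D$ and $D\not\subseteq C$.

Let $c=|C|$. The expansion of $C$ with all lengths $0$ has at most $c$ nodes. By Lemma 7, $C\subseteq D$ iff $D$ holds in $C[\ell]_c$ for all $\ell\in\{0,\dots,2c,\infty\}^q$.

Let $\mathcal D$ be the template of the program $Q\leftarrow C$. Then $D\not\subseteq C$ iff $D$ holds at some node of $\mathcal D$ that does not contain $Q$. Indeed, such a node violates $C$ by Lemma 1(1), and any node satisfying $D$ but not $C$ is mapped to such a node by Lemma 1(2).

All conditions on $D$ therefore depend only on the set that $D$ defines in the disjoint union of $\mathcal G$, $\mathcal D$ and these finitely many gapped graphs. Lemma 6 lists all such sets. ∎

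**Corollary 1.** *MGF existence for ELI\* is complete for the recursively enumerable sets under many-one reductions. No computable function of the instance bounds the size of a smallest MGF, even under the restrictions of Theorem 1.*

*Proof.* We can enumerate all shapes and test each by Theorem 2. Hardness is given by the reduction in Theorem 1. A computable size bound would turn the enumeration into a decision procedure. ∎

*Greatest fittings.* A greatest fitting has to contain all other fittings at once. This stronger requirement makes existence decidable.

We use the classical theorem that a sentence of monadic second-order logic (MSO) on finite labelled trees can be effectively translated into a deterministic bottom-up tree automaton [9]; see [8] for unranked trees. We view a rooted tree-shaped graph as a labelled tree by storing at each node the role that leads to it from its parent.

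**Theorem 3.** *It is decidable whether an instance has a greatest ELI\* fitting, and one can be computed if it exists.*

*Proof.* Call a rooted tree-shaped $\Sigma$-graph *covered* if it satisfies some fitting. Call it *critical* if it is covered, but ceases to be so when any one label or any one non-root leaf is deleted. Every expansion of a fitting is covered, and every covered tree contains a critical one. Hence a fitting is greatest iff it holds in all critical trees.

Being covered is definable by a program. Take a name $Q_S$ for each definable set $S$ of $\mathcal G$, and write $[C]$ for the set defined by $C$. Use the rules

$$Q_{[\top]}\leftarrow\top,\quad Q_{[A]}\leftarrow A,\quad Q_{S\cap S'}\leftarrow Q_S\wedge Q_{S'},\quad Q_{\exists R.S}\leftarrow\exists R.Q_S,\quad Q_{\exists R^*.S}\leftarrow\exists R^*.Q_S .$$

Then $Q_S$ is derived at a node iff that node satisfies some $C$ with $[C]=S$. So a tree is covered iff some $Q_S$ with $\mathcal P\subseteq S$ and $\mathcal N\cap S=\emptyset$ is derived at its root.

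It follows that criticality is MSO-definable. Let $\mathfrak A$ be a deterministic automaton for it, with $f$ states. If $\mathfrak A$ accepts nothing, there is no fitting. Otherwise, fix a critical tree $H_0$ and let $c$ be its number of nodes.

Call a node *plain* if it is unlabelled, is not the root, and has exactly two incident edges, one incoming and one outgoing, with the same role name. Suppose that $C$ is a greatest fitting, and consider a match of $C$ in a critical tree. By criticality, the tree consists only of the edges, paths and labels used by this match. So all its leaves are images of nodes of $\mathcal T_C$, and every node that is not such an image is plain or has degree at least $3$. Hence the tree has at most $2|C|$ non-plain nodes.

We can decide whether the number of non-plain nodes in critical trees is bounded. Critical trees with these nodes marked form a regular tree language. Erasing everything but the marks from their term representations gives a context-free language. Its finiteness is decidable, and it can be listed if it is finite. If the number is unbounded, no greatest fitting exists. Otherwise we obtain a bound $b$.

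Every critical tree is then of the form $E[\ell]$, where all entries of $\ell$ are positive and $E$ is one of the finitely many $\Sigma$-shapes with at most $b$ nodes and only starred edges. Let $k$ be a multiple of $f!$ that exceeds $f$ and $2c$. Along a chain of plain nodes, $\mathfrak A$ iterates a single function on its states. So adding $k$ to an entry $\ell_j\ge k$ does not change whether $E[\ell]$ is critical.

For each critical $E[\ell]$, let $\hat\ell$ replace the entries that are at least $k$ by $\infty$. There are finitely many resulting graphs $E[\hat\ell]_c$, and all are found by trying entries below $2k$. By Lemma 7, a shape holds in all critical trees iff it holds in $H_0$ and in all these gapped graphs. Lemma 6, applied to their disjoint union with $\mathcal G$, decides whether some fitting has this property, and produces one if so. ∎

## 6 Conclusions and Future Work

Adding reflexive transitive closure to ELI takes the existence of weakly most general fittings from ExpTime-complete to undecidable. No algorithm can therefore extend the procedures of [1] to this notion, even for two examples and without recursion. Verifying a proposed MGF and finding a greatest fitting both remain decidable.

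The reduction uses inverse roles to pass information between siblings, and it uses several role names. We leave open whether MGF existence is decidable without inverse roles, or with a single role name. We also leave open the exact complexity of the problems in Theorems 2 and 3, and whether the existence of a finite basis of most general fittings, in the sense of [2], is decidable for ELI\*.
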